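# Singular Linear-Quadratic Control in Infinite Dimensions: Existence of Regular Solutions and the Order of Impulsive Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular linear-quadratic (LQ) problem for well-posed linear systems on Hilbert spaces, for all initial states and with a finite cost condition in place of stabilizability. For finitely many inputs, locally square-integrable optimal controls exist if and only if there is an optimal closed-loop semigroup, and if and only if a frequency-dependent Riccati gain satisfies two estimates. For quasi-contractive semigroups, one of these estimates can be replaced by a matrix Muckenhoupt condition. For left invertible systems, with any input space and any semigroup, we characterize the existence of optimal controls among Laplace transformable distributions of finite order, and we determine their critical Sobolev order by a resolvent test. Examples show that regular solutions can exist with zero input weight, that the order can be fractional, and that quasi-contractivity cannot be dropped.

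## I. Introduction

This paper concerns the infinite-horizon LQ problem with a possibly singular input weight, for systems governed by partial differential or delay equations. In finite dimensions two results describe the solutions. Hautus and Silverman [3] and Willems, Kitapçı and Silverman [4] showed that an optimal control exists among distributions. Ferrante and Ntogramatzidis [1], [2] then showed that, when the cost can be made finite, impulses are avoidable for every initial state exactly when the constrained generalized continuous algebraic Riccati equation (CGCARE) is solvable. An equivalent condition is that the subspaces $\mathcal S^\star$ and $\mathcal R^\star$ of the system coincide.

In infinite dimensions, the classical existence theory assumes coercivity [5]–[7]. Opmeer and Staffans [8] recently treated singular costs for left invertible systems. Using the Cayley transform, they obtain a unique optimal control, a Lur'e equation and a proportional-derivative feedback. Their setting contains the finite-dimensional impulsive problems, so this control is in general not a function. Hastir and Reis [9] describe optimal controls, provided they exist, by the vanishing of a dissipation output. We know of no earlier frequency-domain criterion that decides, for all initial states, whether the optimal control is a function, or how singular it is otherwise.

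We give such criteria. Theorem 1 characterizes regular solvability for finitely many inputs, without assuming stability, controllability or invertibility. Theorem 2 determines the order of the impulses for left invertible systems. The finite-dimensional picture does not persist: the rank condition behind $\mathcal S^\star=\mathcal R^\star$ is no longer necessary, and an optimal distribution may fail to exist.

Several of our tools have a history. Muckenhoupt weights enter through the prediction theory of Helson and Szegő [10] and Treil and Volberg [11]. They occur in Sarason's work on ranges of Toeplitz operators [12], and in the generation theorem of Gubreev and Latushkin for finite-rank perturbations of operators with empty spectrum [13]. Proposition 4 below is a matrix-weighted form of the admissibility theorem of Jacob and Partington [14], related to Bloom's commutator theorem [16]. Its proof combines the Green formula method of [15] with the log-determinant device of [11]. The dyadic argument for Theorem 2 is in the spirit of Zwart [17], and Remark 4 adapts the conditional bases of Jacob and Zwart [18].

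**Notation.** Hilbert spaces are complex and separable, $M^\dagger$ is the Moore–Penrose pseudo-inverse, and $c$ is a constant that may change from line to line. Let $\mathbb C_\sigma=\{\operatorname{Re}\lambda>\sigma\}$ and $L^2_\sigma=e^{\sigma t}L^2(0,\infty)$. The Laplace transform $u\mapsto\hat u$ is unitary from $L^2_\sigma$ onto $H^2(\mathbb C_\sigma)$, with boundary measure $d\omega/2\pi$. The Riesz projections onto $H^2$ and its complement $H^2_-$ are $\pi_+$ and $\pi_-$.

For a locally integrable, almost everywhere positive definite matrix function $\Omega$ on the boundary, let $\|f\|_\Omega^2=\int\langle\Omega f,f\rangle$. Let $\langle\Omega\rangle_I$ be its mean over an interval $I$, and $\langle\Omega\rangle_\lambda$ its Poisson average at $\lambda$. It is an *$A_2$ weight* if
$$\sup_I\big\|\langle\Omega\rangle_I^{1/2}\langle\Omega^{-1}\rangle_I^{1/2}\big\|<\infty .$$
By [11], this is equivalent to the same bound for Poisson averages, and also to $\|\pi_+f\|_\Omega\le c\|f\|_\Omega$. For inner–outer factorization and the Smirnov class we refer to [20].

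### A. Preliminaries

Let $\Sigma$ be a well-posed linear system [19] with state, input and output spaces $X,U,Y$, written formally as
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0 .$$
Thus the continuous state $x$ and the output $y\in L^2_{\rm loc}$ depend linearly, causally and time-invariantly on $x_0$ and $u\in L^2_{\rm loc}$, and boundedly on each finite interval. The operators $B$ and $C$ may be unbounded.

Let $T$ be the semigroup generated by $A$, and let $\omega_+$ be the larger of $0$ and its growth bound. We call $T$ *quasi-contractive* if $\|T(t)\|\le e^{\omega_1t}$ for some $\omega_1$ and some equivalent Hilbert norm. For $\operatorname{Re}\lambda>\omega_+$ put
$$A_\lambda=(\lambda-A)^{-1},\qquad B_\lambda=A_\lambda B,\qquad C_\lambda=CA_\lambda,$$
and let $G(\lambda)$ be the transfer function. The following facts hold for $\sigma>\omega_+$ [19, Chs. 2 and 4].

- **(W1)** $G$ is bounded on $\mathbb C_\sigma$, the map $x\mapsto C_{(\cdot)}x$ is bounded into $H^2(\mathbb C_\sigma)$, and $\hat y=C_\lambda x_0+G(\lambda)\hat u$ for $u\in L^2_\sigma$.
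- **(W2)** The map $\Phi:H^2_-\to X$ from past inputs to the present state is bounded, and $C_\lambda\Phi f=(\pi_+Gf)(\lambda)$.
- **(W3)** If $x_0=A_\lambda x+B_\lambda v$ and $u\equiv v$, then the state is $C^1$ and the output is continuous, with $\dot x(0)=\lambda x_0-x$ and $y(0)=C_\lambda x+G(\lambda)v$.

**Problem 1.** Given $x_0\in X$, minimize $J(x_0,u)=\int_0^\infty\|y(t)\|^2dt$.

A control is *regular* if it belongs to $L^2_{\rm loc}$. For $\beta\in\mathbb R$, let $\mathcal U_\beta$ consist of the distributions supported in $[0,\infty)$ with $\lambda^{-\beta}\hat u\in H^2(\mathbb C_\sigma)$ for some $\sigma>\omega_+$. This is an exponentially weighted Sobolev class $H^{-\beta}$, and it contains the Dirac impulse exactly when $\beta>1/2$. For such controls the output is defined by (W1), and $J=\infty$ unless $y\in L^2$.

Let $J^\star(x_0)$ be the infimum of $J$ over regular controls. A control is *optimal* if its cost is finite and equals $J^\star(x_0)$. As in [1], our standing assumption is

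**(FC)** $J^\star(x_0)<\infty$ for every $x_0\in X$.

The next lemma is a Lur'e factorization of the kind used in [8], [9]. We prove it in Section III in the form needed for Problem 1.

**Lemma 1.** *We have $J^\star(x_0)=\langle Px_0,x_0\rangle$ for a bounded $P\ge0$. Moreover, $\Sigma$ has a further well-posed output $w$, with values in a Hilbert space $E$ and with $K_\lambda,W(\lambda)$ in the roles of $C_\lambda,G(\lambda)$, such that:*

1. *For regular controls and for controls in $\bigcup_\beta\mathcal U_\beta$, we have $J\ge J^\star$, with equality if and only if $w=0$.*
2. *For $x\in X$, $v\in U$ and $z=A_\lambda x+B_\lambda v$,*
$$\|C_\lambda x+G(\lambda)v\|^2+2\operatorname{Re}\langle Pz,\lambda z-x\rangle=\|K_\lambda x+W(\lambda)v\|^2. \tag{1}$$
3. *If $\dim U<\infty$, then $\dim E$ is the normal rank $r$ of $G$, and $W(\lambda)$ is onto outside a discrete set.*

Write the left side of (1) as the quadratic form of an operator matrix $\left[\begin{smallmatrix}Q_\lambda&S_\lambda\\S_\lambda^*&R_\lambda\end{smallmatrix}\right]$ on $X\times U$. Its blocks are explicit in $\Sigma$ and $P$; for instance,
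$$R_\lambda=G(\lambda)^*G(\lambda)+2(\operatorname{Re}\lambda)B_\lambda^*PB_\lambda .$$
By (1) they equal $K_\lambda^*K_\lambda$, $K_\lambda^*W(\lambda)$ and $W(\lambda)^*W(\lambda)$. We denote by CGCARE$(\Sigma,\lambda)$ the following equations for a bounded gain $L:X\to U$:
$$R_\lambda L=S_\lambda^*,\qquad Q_\lambda=S_\lambda L. \tag{2}$$
Expanding $(K_\lambda-W(\lambda)L)^*(K_\lambda-W(\lambda)L)$ shows that (2) is equivalent to $W(\lambda)L=K_\lambda$.

If $\dim U<\infty$, solvability of (2) takes the familiar form $Q_\lambda=S_\lambda R_\lambda^\dagger S_\lambda^*$, $\ker R_\lambda\subseteq\ker S_\lambda$. By Lemma 1 it holds outside a discrete set. What matters is therefore the behaviour at infinity of the gain
$$L_\lambda=R_\lambda^\dagger S_\lambda^*=W(\lambda)^\dagger K_\lambda. \tag{3}$$

## II. Main results

**Theorem 1.** *Let (FC) hold, let $\dim U<\infty$ and $G\ne0$, and let $L_\lambda$ be given by (3). Consider the following statements.*

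**(A)** *For every $x_0\in X$, Problem 1 has a regular optimal control.*

**(B)** *There are a $C_0$-semigroup $T_F$ on $X$ and an admissible observation operator $F$ for $T_F$ such that, for every $x_0$, the output $u=FT_F(\cdot)x_0$ is an optimal control with state trajectory $T_F(\cdot)x_0$.*

**(C)** *For some $\sigma>\omega_+$,*
$$\sup_{\operatorname{Re}\lambda\ge\sigma}\sqrt{\operatorname{Re}\lambda}\,\|L_\lambda\|<\infty \tag{4}$$
*and $\int_{\mathbb R}\|L_{\sigma+i\omega}x\|^2d\omega<\infty$ for every $x\in X$.*

**(D)** *For some $\sigma>\omega_+$, (4) holds and $\Omega(\omega)=W(\sigma+i\omega)W(\sigma+i\omega)^*$ is an $A_2$ weight.*

*Then* (A), (B) *and* (C) *are equivalent, and they imply* (D). *If $T$ is quasi-contractive, all four are equivalent.*

We call $\Sigma$ *left invertible* if $G\hat u=0$ implies $u=0$ for $u\in\bigcup_\beta\mathcal U_\beta$.

**Theorem 2.** *Let (FC) hold and let $\Sigma$ be left invertible. No assumption is made on $\dim U$ or on $T$.*

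1. *Every initial state has an optimal control in $\bigcup_\beta\mathcal U_\beta$ if and only if CGCARE$(\Sigma,\lambda)$ has a solution $L_\lambda$ that is analytic and polynomially bounded on some half-plane $\operatorname{Re}\lambda\ge\sigma$. This control is then unique, and $\hat u=-L_\lambda x_0$.*
2. *In that case take such a $\sigma>2\omega_+$. For $s=\sigma+i\omega$ put $L_{s,\lambda}=L_s(s-A)A_\lambda$, and consider the test*
$$\int_{|\omega-\operatorname{Im}\lambda|\le\operatorname{Re}\lambda}|s|^{-2\beta}\|L_{s,\lambda}x\|^2d\omega\le c\|x\|^2\qquad(x\in X,\ \operatorname{Re}\lambda\ge\sigma/2). \tag{T$_\beta$}$$
*If* (T$_\beta$) *holds, these optimal controls lie in $\mathcal U_{\beta+\varepsilon}$ for every $\varepsilon>0$. Conversely, if they all lie in $\mathcal U_\beta$, then* (T$_\beta$) *holds for all large $\sigma$.*

*Consequently the order $\beta^\star=\inf\{\beta:\text{these controls all lie in }\mathcal U_\beta\}$ is the infimum of the $\beta$ for which* (T$_\beta$) *holds with some such $\sigma$.*

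**Remark 1.** If $\dim X<\infty$, the controls in (B) are analytic, so our notion of regular solvability agrees with that of [1]. If $\dim U<\infty$, then $L_{s,\lambda}=W(s)^{-1}K_\lambda$, and (D) and (T$_\beta$) involve only the finite matrices $W(\lambda)$ and $K_\lambda K_\lambda^*$. Polarizing (1) gives
$$W(\mu)^*W(\lambda)=G(\mu)^*G(\lambda)+(\lambda+\bar\mu)B_\mu^*PB_\lambda,$$
so $P$ determines $W$ up to a constant unitary factor. Section III-C gives two cases in which $P$ is not needed at all.

## III. Ancillary results and proofs of the main results

*Proof of Lemma 1.* Let $\mathcal Y_0$ be the set of zero-state outputs of regular controls that lie in $L^2(0,\infty;Y)$. Its closure is invariant under right shifts. By the Beurling–Lax–Halmos theorem [20], it equals $\Theta L^2(0,\infty;E)$, where the causal isometry $\Theta$ is multiplication by an inner function.

The finite-cost outputs from $x_0$ form a coset of $\mathcal Y_0$. Hence $\Gamma x_0=(I-\Theta\Theta^*)y$ does not depend on the choice of $y$ in this coset, and $J^\star(x_0)=\|\Gamma x_0\|^2$. The finite-cost triples $(x_0,u,y)$ form a closed subspace of the Fréchet space $X\times L^2_{\rm loc}\times L^2$, and by (FC) it projects onto $X$. The open mapping theorem shows that $\Gamma$ is bounded. Put $P=\Gamma^*\Gamma$.

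For a finite-cost trajectory define $w=\Theta^*y$, so that
$$y=\Gamma x_0+\Theta w,\qquad J(x_0,u)=\langle Px_0,x_0\rangle+\|w\|^2_{L^2}. \tag{5}$$
If two finite-cost controls agree on $[0,t]$, their outputs differ by the right shift through $t$ of an element of $\mathcal Y_0$. Their signals $w$ therefore agree on $[0,t]$. By (FC), every regular control agrees on $[0,t]$ with one of finite cost. This defines $w$ linearly and causally for all regular controls, and the first identity in (5) persists.

Since $\Theta^*$ commutes with left shifts, $w$ is time-invariant. Applying (5) at times $0$ and $t$ gives
$$\int_0^t\|y\|^2+\langle Px(t),x(t)\rangle=\langle Px_0,x_0\rangle+\int_0^t\|w\|^2 .$$
Thus $w$ is a well-posed output. Differentiating at $t=0$ along the trajectory in (W3) gives (1).

For regular controls, item 1 follows from (5). Now let $u\in\mathcal U_\beta$. The first identity in (5) extends to $u$ by Laplace transformation, so $w=0$ implies $J=J^\star$. Suppose next that $y\in L^2$. Take a regular finite-cost control $u_0$ with outputs $y_0,w_0$, and let $\hat\rho_n=(n/(\lambda+n))^k$ with an integer $k\ge\max(\beta,1)$. The regular input $\rho_n*(u-u_0)$ has zero-state outputs $\rho_n*(y-y_0)\in\mathcal Y_0$ and $\rho_n*(w-w_0)$. Letting $n\to\infty$ gives $y-y_0\in\overline{\mathcal Y_0}$ and $w-w_0=\Theta^*(y-y_0)$. Hence the second identity in (5) also holds.

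For item 3, let $e_1,\dots,e_k\in E$ be orthonormal, and suppose that $\sum a_je_j^*W=0$ with $a_j\in H^\infty(\mathbb C_\sigma)$. By causality, the convolution operators with symbols $a_j$ impose the same relation on every zero-state output $w$. These outputs include $\Theta^*\mathcal Y_0$, which is dense in $L^2(0,\infty;E)$, so all $a_j$ vanish. The rows of $W$ are therefore independent over the integral domain $H^\infty$. Hence $\dim E\le\dim U$, and $W$ has full row normal rank. Finally, $G=\Theta W$ by (5), and $\Theta(\lambda)$ is injective outside a discrete set. Thus $\dim E=r$. ∎

Write $\mathcal Kx=K_{(\cdot)}x\in H^2(\mathbb C_\sigma)$. A control in $L^2_\sigma$ is optimal exactly when $W\hat u=-\mathcal Kx_0$. The implication (B) ⇒ (A) is immediate, and the next result gives its converse.

**Proposition 1.** *If* (A) *holds, then for some $\sigma>\omega_+$ there is a bounded linear map $x\mapsto u_x\in L^2_\sigma$ that selects optimal controls, and* (B) *holds. This is true for any $U$.*

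*Proof.* Every free response of $w$ on $[0,1]$ can be cancelled by an input. By Douglas' range inclusion theorem [21], the cancelling input can be chosen as a bounded linear function of $x_0$. The resulting state is $x(1)=Mx_0$ with $M$ bounded. Repeating this on successive unit intervals gives a control with $w=0$, of norm at most $c\|M\|^k\|x_0\|$ on $[k,k+1]$. For large $\sigma$ it depends boundedly on $x_0$ in $L^2_\sigma$.

Let $u_x$ be the element of least norm in the closed affine subspace of $L^2_\sigma$ on which $w=0$. It is an orthogonal projection of the preceding control, so it is linear and bounded in $x$. The part of $u_x$ after time $t$ is $u_{x(t)}$, since otherwise substituting $u_{x(t)}$ would keep $w=0$ and lower the norm. Hence $T_F(t)x=x(t)$ is a $C_0$-semigroup, and $u_x(t+\cdot)=u_{T_F(t)x}$. By Weiss' representation theorem [22], a bounded map with this shift property is the output map of an admissible observation operator. ∎

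The necessity of the frequency-domain conditions comes next.

**Proposition 2.** (A) *implies* (C) *and* (D).

*Proof.* Take $u_x$ from Proposition 1 and increase $\sigma$ by one. Since $L_\lambda x=-W(\lambda)^\dagger W(\lambda)\hat u_x(\lambda)$, we have $\|L_\lambda x\|\le\|\hat u_x(\lambda)\|$. The pointwise estimate for $H^2$ functions gives (4). On the line $\operatorname{Re}\lambda=\sigma$ we obtain
$$\|\mathcal Kx\|_{\Omega^{-1}}=\|L_{(\cdot)}x\|_{L^2}\le c\|x\| .$$
This proves (C).

Taking $x=\Phi f$ and using (W2) for the output $w$, we get $\|\pi_+Wf\|_{\Omega^{-1}}\le c\|f\|$ for $f\in H^2_-$. For $f\in H^2$ the same bound is trivial, because $\pi_+Wf=Wf$. It therefore holds on $L^2$.

Every $g$ with $\|g\|_{\Omega^{-1}}<\infty$ equals $Wf$ with $f=W^\dagger g$ and $\|f\|=\|g\|_{\Omega^{-1}}$. Thus $\pi_+$ is bounded for $\|\cdot\|_{\Omega^{-1}}$, and by duality for $\|\cdot\|_\Omega$. By [11], $\Omega$ is an $A_2$ weight. ∎

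The gain (3) need not be analytic when $W$ is not square, so it does not define a causal control. The corona theorem repairs this.

**Proposition 3.** (C) *implies* (A).

*Proof.* Wherever $W(\lambda)$ is onto we have $K_\lambda=W(\lambda)L_\lambda$. By (4) and continuity,
$$(\operatorname{Re}\lambda)K_\lambda K_\lambda^*\le c\,W(\lambda)W(\lambda)^*\qquad(\lambda\in\mathbb C_\sigma). \tag{6}$$
Let $\kappa_\lambda$ be the normalized reproducing kernel of $H^2(\mathbb C_\sigma)$. For $e\in E$, (W2) gives
$$\big\langle(\langle\Omega\rangle_\lambda-W(\lambda)W(\lambda)^*)e,e\big\rangle=\|\pi_-W^*\kappa_\lambda e\|^2=2(\operatorname{Re}\lambda-\sigma)\|\Phi^*K_\lambda^*e\|^2 .$$
Together with (6), this yields
$$\langle\Omega\rangle_\lambda\le c\,W(\lambda)W(\lambda)^*. \tag{7}$$

Inner–outer factorization of the transpose of $W$ on $\mathbb C_\sigma$ gives $W=W_oW_i$. Here $W_o$ is a bounded $r\times r$ outer function, and $W_iW_i^*=I$ on the boundary. Since $W_o(\lambda)W_o(\lambda)^*\le\langle\Omega\rangle_\lambda$, inequality (7) implies $W_i(\lambda)W_i(\lambda)^*\ge c^{-1}I$. By the matrix corona theorem [23], [24], a bounded analytic matrix with this property has a bounded analytic right inverse $\Xi$.

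The function $W_o^{-1}\mathcal Kx$ is in the Smirnov class, and its boundary norm is $\|L_{\sigma+i\omega}x\|$. By (C) it belongs to $H^2$. Then $\hat u=-\Xi W_o^{-1}\mathcal Kx$ is in $H^2$ and satisfies $W\hat u=-\mathcal Kx$. ∎

### A. The Muckenhoupt condition

It remains to prove (D) ⇒ (C) for quasi-contractive semigroups. This follows from the next proposition, whose hypothesis is supplied by (6) and $W(\lambda)W(\lambda)^*\le\langle\Omega\rangle_\lambda$.

**Proposition 4.** *Let $T$ be quasi-contractive, let $\sigma>\omega_+$ and $\dim E<\infty$, and let $\Omega$ be a bounded $A_2$ weight on $\operatorname{Re}\lambda=\sigma$. If*
$$(\operatorname{Re}\lambda-\sigma)K_\lambda K_\lambda^*\le c\langle\Omega\rangle_\lambda\qquad(\lambda\in\mathbb C_\sigma),$$
*then $\|\mathcal Kx\|_{\Omega^{-1}}\le c\|x\|$.*

*Proof.* We show that
$$\|\mathcal K^*f\|\le c\|f\|_\Omega\qquad(f\in H^2). \tag{8}$$
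This suffices. Indeed, (8) and [11] give, for $\psi\in L^2$,
$$|\langle\mathcal Kx,\psi\rangle|\le c\|x\|\,\|\pi_+\psi\|_\Omega\le c\|x\|\,\|\psi\|_\Omega ,$$
and the assertion follows by duality.

*Step 1: reduction to a Hankel operator.* Start from a norm with $\|T(t)\|\le e^{\omega_1t}$, and fix $\sigma'\in(\omega_+,\sigma)$. Add to $\|x\|^2$ a large multiple of $\int_0^\infty e^{-2\sigma't}\|T(t)x\|^2dt$. In this equivalent norm $A-\sigma'$ is dissipative. After translating $\sigma$ to $0$, we may thus assume $\operatorname{Re}\langle A^*\eta,\eta\rangle\le-\epsilon\|\eta\|^2$ for some $\epsilon>0$.

The operator $Z=(I+A^*)(I-A^*)^{-1}$ satisfies
$$\|\xi\|^2-\|Z\xi\|^2\ge4\epsilon\|(I-A^*)^{-1}\xi\|^2 .$$
Summing along orbits shows that $Z^n\to0$ strongly on the domain of $A^*$, hence on $X$. With $D_Z=(I-Z^*Z)^{1/2}$ we therefore have $\sum_n\|D_ZZ^n\xi\|^2=\|\xi\|^2$.

We pass to the unit disc by the unitary map $g\mapsto\sqrt2(1+z)^{-1}g\big(\frac{1-z}{1+z}\big)$. It preserves $\pi_\pm$ and, up to phases, the normalized kernels, and Poisson averages are conformally invariant. Now $\mathcal Kx(z)=N(I-zZ^*)^{-1}x$ with $N=\sqrt2K_1$, so $\mathcal K^*f=\sum_nZ^nN^*f_n$. Define the antianalytic function
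$$\varphi(z)=\sum_{n\ge0}\bar z^{\,n+1}D_ZZ^nN^* ,$$
whose columns are square-integrable on the circle. The Fourier coefficient of index $-j-1$ of $\varphi f$ is $D_ZZ^j\mathcal K^*f$. Hence $\|\mathcal K^*f\|=\|\pi_-(\varphi f)\|$.

Since $\pi_-(\varphi\kappa_ze)=(\varphi-\varphi(z))\kappa_ze$, the hypothesis becomes
$$0\le\langle\varphi^*\varphi\rangle_z-\varphi(z)^*\varphi(z)\le c\langle\Omega\rangle_z. \tag{9}$$

*Step 2: a Carleson estimate.* Factor $\Omega=O^*O$ with $O$ bounded and outer. Then $O^{-1}\in H^2$, so $O(z)^{-1}O(z)^{-*}\le\langle\Omega^{-1}\rangle_z$. The Poisson form of the $A_2$ condition gives
$$O(z)^*O(z)\le\langle\Omega\rangle_z\le c\,O(z)^*O(z).$$
Put $\gamma=\bar\partial\varphi$ and
$$H(z)=2\langle\Omega\rangle_z-O(z)^*O(z)+\langle\varphi^*\varphi\rangle_z-\varphi(z)^*\varphi(z).$$
By (9), $O^*O\le H\le cO^*O$. Moreover, $\partial\bar\partial H=-O'^*O'-\gamma^*\gamma$. The function $p=\log|\det O|^2-\log\det H$ is therefore bounded, and
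$$\partial\bar\partial p=-\operatorname{tr}(H^{-1}\partial\bar\partial H)+\|H^{-1/2}\,\partial H\,H^{-1/2}\|_{\rm HS}^2\ge c^{-1}a^2,$$
where $a=\|O'O^{-1}\|+\|\gamma O^{-1}\|$.

With $d\mu=\frac2\pi\log\frac1{|z|}\,dA$, Green's formula reads $\langle v\rangle_0-v(0)=\int\partial\bar\partial v\,d\mu$. We apply it on smaller discs and pass to the limit. For a Hilbert-space-valued $g\in H^2$, we have Uchiyama's identity
$$\partial\bar\partial(e^p\|g\|^2)=e^p\big(\|g\|^2\partial\bar\partial p+\|g'+g\,\partial p\|^2\big).$$
Applying Green's formula to $e^p\|g\|^2$ and to $\|g\|^2$ gives
$$\int a^2\|g\|^2d\mu\le c\|g\|_{H^2}^2,\qquad\int\|g'\|^2d\mu\le\|g\|_{H^2}^2. \tag{10}$$
The same estimates hold for antianalytic functions.

*Step 3: the embedding.* Let $f$ be a polynomial and $g=Of$, so that $\|g\|_{H^2}=\|f\|_\Omega$. Since $Of'=g'-O'O^{-1}g$,
$$\|\gamma f\|\le a\|g\|,\qquad\|\gamma f'\|\le a(\|g'\|+a\|g\|).$$
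Let $h$ be an $X$-valued antianalytic polynomial with $h(0)=0$. Then $\partial\bar\partial\langle\varphi f,h\rangle=\langle\gamma f',h\rangle+\langle\gamma f,\bar\partial h\rangle$. Green's formula, the Cauchy–Schwarz inequality and (10) yield
$$|\langle\varphi f,h\rangle_{L^2}|\le\int\Big(a\|h\|\big(\|g'\|+a\|g\|\big)+a\|g\|\,\|\bar\partial h\|\Big)d\mu\le c\|f\|_\Omega\|h\|_{L^2}.$$
This proves (8) for polynomials. It extends to $H^2$ because $\mathcal K$ and $\Omega$ are bounded. ∎

The proof of Theorem 1 is complete.

### B. The order of impulsive solutions

*Proof of Theorem 2.* Since $R_\lambda\ge G(\lambda)^*G(\lambda)$, left invertibility makes the solution of $W\hat u=-\mathcal Kx_0$ unique. If $L_\lambda$ is as in item 1, then $\hat u=-L_\lambda x_0$ solves this equation and is optimal by Lemma 1.

Conversely, let $\mathcal U_{\beta,\sigma}$ be the Hilbert space of controls with $\lambda^{-\beta}\hat u\in H^2(\mathbb C_\sigma)$. For large integers $n$, the pairs $(x,u)$ with $W\hat u=-\mathcal Kx$ form a closed subspace of $X\times\mathcal U_{n,n}$. If every state has an optimal control, the projections of these subspaces cover $X$. By the Baire and open mapping theorems, one projection is onto and has a bounded inverse $x\mapsto u_x$. Then $L_\lambda x=-\hat u_x(\lambda)$ is an analytic solution of (2), polynomially bounded for $\operatorname{Re}\lambda\ge n+1$. This proves item 1.

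*Necessity of the test.* If all these controls lie in $\mathcal U_\beta$, the same argument with $\mathcal U_{\beta,n}$ gives, for all large $\sigma$,
$$\int_{\mathbb R}|s|^{-2\beta}\|L_sx\|^2d\omega\le c\|x\|^2 .$$
We have $L_{s,\lambda}x=L_sx+(s-\lambda)L_sA_\lambda x$. On the interval in (T$_\beta$), $|s-\lambda|\le2\operatorname{Re}\lambda$, while $\|A_\lambda\|\le c/\operatorname{Re}\lambda$. The test follows.

*Sufficiency.* Assume (T$_\beta$) and fix $x$. The function $e_s(\lambda)=L_{s,\lambda}x$ is analytic in $\lambda$, with
$$e_s(s)=L_sx,\qquad e_s'(\lambda)=-L_{s,\lambda}A_\lambda x .$$
With $h_j=2^j\sigma$, we can therefore write
$$L_sx=e_s(h_n+i\omega)-\sum_{j=0}^{n-1}\int_{h_j}^{h_{j+1}}e_s'(t+i\omega)\,dt. \tag{11}$$

For $t\in[h_j,h_{j+1}]$, the sub-mean value inequality gives
$$\|e_s'(t+i\omega)\|^2\le\frac{c}{h_j^2}\iint_{|\lambda-t-i\omega|<h_j/2}\|L_{s,\lambda}A_\lambda x\|^2dA(\lambda).$$
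On this disc, $h_j/2\le\operatorname{Re}\lambda\le5h_j/2$ and $|\omega-\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$. Multiply by $|s|^{-2\beta}$, integrate in $\omega$, and apply (T$_\beta$) to the vector $A_\lambda x$. We obtain
$$\int_{\mathbb R}|s|^{-2\beta}\|e_s'(t+i\omega)\|^2d\omega\le\frac c{h_j^2}\iint_{h_j/2\le\operatorname{Re}\lambda\le5h_j/2}\|A_\lambda x\|^2dA\le\frac{c\|x\|^2}{h_j^2}.$$
The last step uses Plancherel's theorem in the form $\int\|A_{\rho+i\eta}x\|^2d\eta\le c\|x\|^2/\rho$. By Minkowski's inequality, each summand in (11) has norm at most $c\|x\|$ in $L^2(|s|^{-2\beta}d\omega)$.

On $|\omega|\le h_n$, the first term of (11) satisfies the same bound. To see this, apply the sub-mean value inequality to $e_s$ on discs of radius $h_n/2$. These discs lie in a rectangle of area $3h_n^2$, and (T$_\beta$) applies to $x$ itself. Altogether,
$$\int_{|\omega|\le2^n\sigma}|s|^{-2\beta}\|L_sx\|^2d\omega\le c(n+1)^2\|x\|^2 .$$
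Summation over dyadic shells shows that $s^{-\beta-\varepsilon}L_sx$ is square-integrable on the line. It is analytic and polynomially bounded in the half-plane, so it belongs to $H^2(\mathbb C_\sigma)$. ∎

For left invertible systems, $\beta^\star<0$ thus guarantees regular solutions, and by Proposition 1, $\beta^\star>0$ excludes them for some initial state. For finitely many inputs, Theorem 1 also decides the borderline $\beta^\star=0$.

### C. Conditions on the original data

We first recover the criterion of [1].

**Corollary 1.** *Let (FC) hold, with $\dim U<\infty$ and $B$ bounded, and let $D=\lim_{\lambda\to+\infty}G(\lambda)$. Then* (A) *holds if and only if $\operatorname{rank}D$ equals the normal rank of $G$.*

*Proof.* The case $G=0$ is trivial. We have $W(\lambda)=D_w+K_\lambda B$ for a constant $D_w$, and $\|K_\lambda\|\to0$ uniformly as $\operatorname{Re}\lambda\to\infty$. Letting $\lambda\to+\infty$ in $R_\lambda$ gives $D_w^*D_w=D^*D$. So the rank condition says that $D_w$ is onto.

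If $D_w$ is onto, $WD_w^\dagger$ has a bounded inverse on some half-plane, and $\hat u=-D_w^\dagger(WD_w^\dagger)^{-1}\mathcal Kx_0$ is a regular optimal control. Conversely, assume (A), and suppose that $e^*D_w=0$ with $e\ne0$. Then $g=e^*W$ is a nonzero $H^2$ function. As $\lambda\to+\infty$, $\lambda\langle\|g\|^2\rangle_\lambda$ has a positive limit, whereas $\lambda\|g(\lambda)\|^2\to0$. This contradicts (7). ∎

In finite dimensions this rank condition is equivalent to $\mathcal S^\star=\mathcal R^\star$.

Now let $Y=\mathbb C$, $\dim U<\infty$ and $G\ne0$. The *dead time* $\tau$ is the largest number such that all zero-state outputs vanish on $[0,\tau]$.

**Corollary 2.** *Under (FC), one may take $K_\lambda=C_\lambda T(\tau)$ and $W(\lambda)=e^{\tau\lambda}G(\lambda)$. If $T$ is quasi-contractive, then, without assuming (FC),* (A) *holds if and only if, for some $\sigma>\omega_+$,*
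$$\sqrt{\operatorname{Re}\lambda}\,\|C_\lambda T(\tau)\|\le c\,\|e^{\tau\lambda}G(\lambda)\|\quad(\operatorname{Re}\lambda\ge\sigma)\qquad\text{and}\qquad\|G(\sigma+i\omega)\|^2\in A_2. \tag{12}$$

*Proof.* Under (FC), $\Theta$ is a scalar inner function. Suppose that $\Theta=\Theta_1\Theta_2$, where $\Theta_1$ is a Blaschke factor or a nonconstant singular inner function with compactly supported measure. Then $1/\Theta_1$ is bounded on a right half-plane, so it acts causally on $L^2_{\rm loc}$. For $y\in\mathcal Y_0$, the function $\hat y/\Theta_1\in H^2$ is thus again the transform of an element of $\mathcal Y_0$. This gives $\Theta_2H^2\subseteq\Theta H^2$, which is impossible.

Hence $\Theta=e^{-\tau'\lambda}$ up to a constant. Every zero-state output agrees on any bounded interval with an element of $\mathcal Y_0$, so $\tau'=\tau$ and $w(t)=y(t+\tau)$.

Since (A) implies (FC), Theorem 1 gives the necessity of (12). Conversely, $y(\cdot+\tau)$ is always a well-posed output. Under (12), the proofs of Propositions 4 and 3 provide a regular control that annihilates it. This control is optimal, because no input affects $y$ on $[0,\tau]$. ∎

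With one input and one output, (T$_\beta$) reduces to
$$\sup_{\operatorname{Re}\lambda\ge\sigma/2}\ \|C_\lambda T(\tau)\|^2\int_{|\omega-\operatorname{Im}\lambda|\le\operatorname{Re}\lambda}\frac{d\omega}{|s|^{2\beta}|G(s)|^2}<\infty. \tag{13}$$
All the following examples have $\tau=0$.

**Remark 2.** Regular solutions can exist although $D=0$ and $G\ne0$. On $L^2(\mathbb R)$, consider the linear Korteweg–de Vries equation
$$z_t+z_{\xi\xi\xi}=\alpha z+\delta'(\xi)u,\qquad y=z(0,t),\qquad\alpha\in\mathbb R,$$
which is unstable for $\alpha>0$. Fourier transformation gives, on a sufficiently remote right half-plane,
$$G(\lambda)=-\tfrac13(\lambda-\alpha)^{-1/3},\qquad\|B_\lambda\|^2\asymp\frac1{\operatorname{Re}\lambda},\qquad\|C_\lambda\|^2\asymp\frac{|\lambda|^{-2/3}}{\operatorname{Re}\lambda}. \tag{14}$$
The operators $B$ and $C$ are admissible by [14], and $G$ is bounded there, so the system is well-posed. Both conditions in (12) hold, since $(1+|\omega|)^{-2/3}$ is an $A_2$ weight. Every initial state therefore has a regular optimal control.

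**Remark 3.** The order can be fractional, and optimal distributions need not exist. In Remark 2, take $\alpha=-1$ and replace $\delta'$ by $\delta$. Then $G=\frac13(\lambda+1)^{-2/3}$, and (13) gives $\beta^\star=1/3$.

Next consider $z_t=z_{\xi\xi}$ on $L^2(0,1)$, with $-z_\xi(0,t)=u$ and $z_\xi(1,t)=0$. Here (FC) holds, because the mean of $z$ can be steered to zero. For observation at either endpoint, $\|C_\lambda\|^2\asymp|\lambda|^{-3/2}$.

- If $y=z(0,t)$, then $G=\coth\sqrt\lambda/\sqrt\lambda$, and (13) gives $\beta^\star=1/4$.
- If $y=z(1,t)$, then $G=1/(\sqrt\lambda\sinh\sqrt\lambda)$, and the gain is not polynomially bounded. Some initial state then has no optimal control in any $\mathcal U_\beta$.

**Remark 4.** Quasi-contractivity cannot be dropped from Theorem 1, nor $\varepsilon$ from Theorem 2. Let $(e_n)_{n\ge1}$ be a normalized Schauder basis of a Hilbert space in which some vector $x=\sum x_ne_n$ has $(x_n)\notin\ell^2$; see [18]. The coefficients of any vector are bounded by a fixed multiple of its norm.

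Put $\mu_n=q^n$ with $q>1$, and define $\tilde Ae_n=-\mu_ne_n$ and $\tilde Ce_n=\mu_n^{1/6}$. Monotone bounded sequences are multipliers of a basis, so $\tilde A$ generates an exponentially stable semigroup. For $\operatorname{Re}\lambda>0$ and $|\lambda|\ge1$,
$$\|\tilde C(\lambda-\tilde A)^{-1}\|\le c\sum_n\frac{\mu_n^{1/6}}{|\lambda+\mu_n|}\le c|\lambda|^{-5/6}.$$
In particular, $\tilde C$ is admissible.

Adjoin this uncontrolled system to that of Remark 2 with $\alpha=-1$, and add the two outputs. The result is exponentially stable and still satisfies (14). Hence (FC), (D) and (T$_0$) hold.

Suppose that (A) held. By Proposition 1, the optimal control from $(0,x)$ would satisfy
$$\hat u(\lambda)=3(\lambda+1)^{1/3}\sum_n\frac{x_n\mu_n^{1/6}}{\lambda+\mu_n}\in H^2(\mathbb C_\sigma)$$
for some $\sigma$. Since $\sum_{\mu_k>2\sigma}\mu_k\delta_{\mu_k}$ is a Carleson measure, the sequence
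$$b_k=\sum_n\frac{q^{(n-k)/6}}{1+q^{n-k}}\,x_n$$
would belong to $\ell^2$. For large $q$, this matrix is $\frac12I$ plus an operator of norm less than $\frac12$ on both $\ell^2$ and $\ell^\infty$. The Neumann series then gives $(x_n)\in\ell^2$, a contradiction.

## IV. Concluding remarks

For well-posed systems with finite cost, the constrained Riccati equation of [1] becomes a family of equations indexed by frequency, and the growth of its gain governs the regularity of optimal controls. With finitely many inputs and a quasi-contractive semigroup, regular solvability is equivalent to a resolvent bound together with a Muckenhoupt condition. For left invertible systems, a single resolvent test determines the order of the impulses.

Three questions are not settled here: an exact frequency-domain criterion for regular solvability with infinitely many inputs, the order for systems that are not left invertible, and tests that avoid $P$ when $B$ is unbounded and there are several outputs.

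## References

[1] A. Ferrante and L. Ntogramatzidis, "Continuous-time singular linear-quadratic control: Necessary and sufficient conditions for the existence of regular solutions," arXiv:1404.1667, 2014.

[2] A. Ferrante and L. Ntogramatzidis, "The generalised continuous algebraic Riccati equation and impulse-free continuous-time LQ optimal control," *Automatica*, vol. 50, 2014.

[3] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, 1983.

[4] J. C. Willems, A. Kitapçı and L. M. Silverman, "Singular optimal control: A geometric approach," *SIAM J. Control Optim.*, vol. 24, 1986.

[5] M. Weiss and G. Weiss, "Optimal control of stable weakly regular linear systems," *Math. Control Signals Systems*, vol. 10, 1997.

[6] O. J. Staffans, "Quadratic optimal control of well-posed linear systems," *SIAM J. Control Optim.*, vol. 37, 1998.

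[7] K. M. Mikkola, "Riccati equations and optimal control of well-posed linear systems," arXiv:1602.08618, 2016.

[8] M. R. Opmeer and O. J. Staffans, "Singular linear quadratic optimal control for infinite-dimensional systems," preprint, 2026.

[9] A. Hastir and T. Reis, "Optimal control of infinite-dimensional dissipative systems," arXiv:2603.24507, 2026.

[10] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, vol. 51, 1960.

[11] S. Treil and A. Volberg, "Wavelets and the angle between past and future," *J. Funct. Anal.*, vol. 143, 1997.

[12] D. Sarason, *Sub-Hardy Hilbert Spaces in the Unit Disk*. Wiley, 1994.

[13] G. M. Gubreev and Yu. D. Latushkin, "Perturbations of strongly continuous operator semigroups, and matrix Muckenhoupt weights," *Funct. Anal. Appl.*, vol. 42, 2008.

[14] B. Jacob and J. R. Partington, "The Weiss conjecture on admissibility of observation operators for contraction semigroups," *Integral Equations Operator Theory*, vol. 40, 2001.

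[15] S. Treil, "A remark on the reproducing kernel thesis for Hankel operators," *St. Petersburg Math. J.*, vol. 26, 2015.

[16] S. Bloom, "A commutator theorem and weighted BMO," *Trans. Amer. Math. Soc.*, vol. 292, 1985.

[17] H. Zwart, "Sufficient conditions for admissibility," *Systems Control Lett.*, vol. 54, 2005.

[18] B. Jacob and H. Zwart, "Counterexamples concerning observation operators for $C_0$-semigroups," *SIAM J. Control Optim.*, vol. 43, 2004.

[19] O. J. Staffans, *Well-Posed Linear Systems*. Cambridge University Press, 2005.

[20] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[21] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[22] G. Weiss, "Admissible observation operators for linear semigroups," *Israel J. Math.*, vol. 65, 1989.

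[23] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[24] P. A. Fuhrmann, "On the corona theorem and its application to spectral problems in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 132, 1968.
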